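\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\mCKP}{\mathsf{MinCKP}}

\title{An Almost Fully Polynomial Approximation Scheme for Power Scheduling With a Sum-of-Squares Covering Constraint of Fixed Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider minimum-cost scheduling of generation units under one covering constraint given by a sum of $r$ squares of linear functions. A polynomial time approximation scheme was known for on/off units, two squares and non-negative coefficients, with a running time exponential in $1/\epsilon$. For every fixed $r$ we give a deterministic $(1+\epsilon)$-approximation whose running time is $(1/\epsilon)^{O(r\log\log(1/\epsilon))}$ times a polynomial in the input size. The constraint is met exactly. Costs are non-negative, while the coefficients in the constraint may have any sign and a unit may have any number of operating modes. The analysis rests on a new bound on the number of vertices of projections of multiple-choice knapsack polytopes with small integer weights.
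\end{abstract}

\section{Introduction}

The operator of an alternating current grid has to decide which generation units to run, and at which operating points, so that demand is covered cheaply. Every unit supplies both active and reactive power, and the apparent power of the system is the Euclidean length of the total supply vector. The demand constraint is therefore a sum of squares of linear functions of the operator's decisions.

The packing form of this constraint gives the \emph{Complex-Demand Knapsack Problem} (CKP) of \citet{YuC13}. It has no fully polynomial time approximation scheme (FPTAS) unless $\mathrm P=\mathrm{NP}$ \citep{Woeginger00}. For non-negative demands it has a PTAS, even when each user offers several alternatives \citep{ChauEK16}. A PTAS for any constant number of squares appears in \citet{ElbassioniN17}.

The covering form, $\mCKP$, has a non-convex relaxation. \citet{ElbassioniKN19} obtained a quasi-PTAS for it. The work closest to ours is that of \citet{NguyenEKK23}, who gave a PTAS for two squares with non-negative coefficients. It runs in time $n^{2/\epsilon+O(1)}L^{O(1)}$ on $n$ units and input length $L$. Their method for solving the relaxation is specific to two squares, and their first open question asks for a PTAS for any constant number of squares.

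A standard way to maximize a convex function of $r$ linear forms is to list the vertices of an $r$-dimensional projection of the feasible polytope. For fixed $r$ this is efficient when the polytope has few edge directions \citep{OnnR04}, but knapsack polytopes need not have few. One can instead view the knapsack dynamic program as a parametric path problem. In a graph with $\nu$ nodes and one parameter, the worst-case number of optimal paths is $\nu^{\Theta(\log\nu)}$ \citep{Gusfield80,Carstensen83}. With $r$ parameters it is $\nu^{O(r\log\nu)}$, by a result of Chillara, Gajjar and Raja; see the account in \citet{MichiniW26}. These bounds lead only to quasi-polynomial running times.

Our contributions are the following.

\begin{itemize}
\item First, we give an approximation scheme for $\mCKP$ with $r$ squares that runs in time
\[
m^{O(r)}\,(1/\epsilon)^{O(r\log\log(1/\epsilon))}\,L^{O(1)},
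\]
where $m$ is the total number of operating modes, so that $m=2n$ for on/off units (Theorem~\ref{t-main}). This answers the question of \citet{NguyenEKK23}. Already for $r=2$, it replaces their factor $n^{2/\epsilon}$ by one that is independent of $n$ and almost polynomial in $1/\epsilon$. For fixed $r$, the ratio $1+m^{-1/\log\log m}$ is thus reached in polynomial time. Costs must be non-negative, but outputs may have any sign.

\item Second, we prove that for a multiple-choice knapsack with $m$ items, non-negative integer weights and prescribed total weight at most $W$, every $r$-dimensional projection of the integer hull has at most $m^{O(r)}W^{O(r\log\log W)}$ vertices (Theorem~\ref{t-vert}). The logarithmic exponent for general path problems thus becomes doubly logarithmic. The main step replaces the number of items by its square root, at a price that is polynomial for fixed $r$.
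\end{itemize}

\paragraph*{Remark}
\citet{NguyenEKK23} exclude negative coefficients by referring to an inapproximability result of \citet{ChauEK16}. That result concerns packing, and our scheme shows that covering needs no such restriction when $r$ is fixed. Signed coefficients do affect the dependence on $r$. Deciding feasibility then includes Euclidean norm maximization over a zonotope given by its generators, which is W[1]-hard with the dimension as parameter \citep{DasEtAl26,DewasurendraJ26}. Hence the factor $m^{O(r)}$ cannot be replaced by $f(r)m^{O(1)}$ with $f$ computable, unless $\mathrm{FPT}=\mathrm{W}[1]$.

\section{Problem Formulation and Notation}

There are $n$ units. Unit $i$ has a non-empty set $M_i$ of \emph{modes}. These sets are disjoint, their union is $E$, and $m=|E|\ge2$. Mode $e$ has a cost $c(e)\in\QQ_{\ge0}$ and an output $p(e)\in\QQ^r$. A \emph{schedule} $x=(x_1,\dots,x_n)$ selects a mode $x_i\in M_i$ for every unit. Given $C\in\QQ$, the problem is
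\begin{align*}
(\mCKP_r)\quad \min_{x\in M_1\times\dots\times M_n}\quad & \sum_{i=1}^n c(x_i)\\
\text{s.t.}\quad & \Big\|\sum_{i=1}^n p(x_i)\Big\|^2\ge C .
\end{align*}
The problem of \citet{NguyenEKK23} is the case where $r=2$, outputs are non-negative, and every unit has two modes, one of which has zero cost and zero output.

\paragraph*{Approximation algorithms}
The optimal cost is $\opt$, and $L$ is the binary length of the input. A schedule is \emph{$\epsilon$-optimal} if it is feasible and costs at most $(1+\epsilon)\opt$. No violation of the constraint is allowed.

\paragraph*{Notations}
Logarithms are to base $2$, $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. All constants hidden in $O(\cdot)$ are absolute. We identify a mode with the corresponding unit vector of $\ZZ^E$, and a schedule with the sum of its modes. Functions on $E$ extend linearly to $\ZZ^E$, so that, for example, $p(x)=\sum_i p(x_i)$. For $I\subseteq[n]$, the sums over $i\in I$ alone are $p_I(x)$ and $c_I(x)$. The \emph{distance} between two schedules is the number of units at which they differ.

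\section{An Approximation Scheme for $\mCKP_r$}

\begin{theorem}\label{t-main}
There is a deterministic algorithm that, given an instance of $\mCKP_r$ and $\epsilon\in(0,\frac14]$, returns an $\epsilon$-optimal schedule or correctly reports infeasibility in time
\[
m^{O(r)}\,(1/\epsilon)^{O(r\log\log(1/\epsilon))}\,L^{O(1)}.
\]
\end{theorem}

The algorithm rounds costs to small integer weights and never rounds outputs. For weights $a:E\to\ZZ_{\ge0}$ and an integer $t$, put
\[
\Pi_t=\operatorname{conv}\{p(x): x\text{ is a schedule with }a(x)=t\}\subseteq\RR^r .
\]
The running time is governed by the next theorem, which is proved in Section~\ref{s-count}.

\begin{theorem}\label{t-vert}
For all $a:E\to\ZZ_{\ge0}$, all $p:E\to\RR^r$ and every integer $W\ge4$, the polytopes $\Pi_0,\dots,\Pi_W$ have at most $m^{O(r)}W^{O(r\log\log W)}$ vertices in total.
\end{theorem}

Given this bound, the vertices can be listed by the dynamic program in Algorithm~\ref{a-hull}.

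\begin{algorithm}[htb]
\caption{\textsc{Hull}$(a,p,W)$}\label{a-hull}
\begin{algorithmic}[1]
\Require Weights $a:E\to\ZZ_{\ge0}$, rational outputs $p$, and an integer $W\ge4$
\Ensure For each $t\le W$, one schedule of weight $t$ for each vertex of $\Pi_t$
\State $X_{0,0}\gets\{\text{the empty schedule}\}$; $X_{0,t}\gets\emptyset$ for $t\in[W]$
\For{$i=1,\dots,n$ and $t=0,\dots,W$}
\State $X\gets\{(x,e): e\in M_i,\ a(e)\le t,\ x\in X_{i-1,t-a(e)}\}$
\State $X_{i,t}\gets$ one member of $X$ for each vertex of $\operatorname{conv}p(X)$
\EndFor
\State \Return $X_{n,0}\cup\dots\cup X_{n,W}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{l-hull}
Algorithm~\ref{a-hull} is correct and takes time $m^{O(r)}W^{O(r\log\log W)}L^{O(1)}$. If some feasible schedule has weight $t\le W$, then the algorithm returns a feasible schedule of weight $t$.
\end{lemma}

\begin{proof}
By induction on $i$, the convex hull of $p(X_{i,t})$ is the polytope $\Pi_t$ of the first $i$ units. Theorem~\ref{t-vert}, applied to these units, bounds $|X_{i,t}|$. Every point that occurs is a sum of at most $n$ input vectors. After duplicates are removed, one linear program per point decides whether it is a vertex. This gives the running time. The last assertion holds because the convex function $\|\cdot\|^2$ attains its maximum over $\Pi_t$ at a vertex.
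\end{proof}

Taking $a=c$ and $W=4,8,16,\dots$ gives an exact algorithm.

\begin{corollary}\label{c-exact}
A feasible instance of $\mCKP_r$ with integer costs can be solved exactly in time $m^{O(r)}W^{O(r\log\log W)}L^{O(1)}$, where $W=\max\{4,\opt\}$.
\end{corollary}

Rounding all costs directly would make $W$ depend on $n$. To avoid this we treat small and large costs separately, in the tradition of \citet{IbarraK75}.

We first normalize the instance. In each unit, subtract the least cost from all its costs. This lowers the cost of every schedule by the same non-negative amount, so a schedule that is $\epsilon$-optimal afterwards is also $\epsilon$-optimal for the original costs. Next scale the costs to integers. Finally, among modes of one unit with equal cost and output, keep only one.

Let $h=\lceil4/\epsilon\rceil$ and let $B>0$ be a budget. A mode is \emph{small} if its cost is at most $B/h$, and a schedule is small if all its modes are. Every unit has a small mode. Let $V_B$ contain one small schedule for each vertex of
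\[
Z_B=\operatorname{conv}\{(p(x),c(x)): x\text{ is a small schedule}\}\subseteq\RR^{r+1},
\]
and define
\[
Y_B=\{(v_1,\dots,v_j,v'_{j+1},\dots,v'_n): v,v'\in V_B,\ 0\le j\le n\}.
\]
We obtain $V_B$ by running Algorithm~\ref{a-hull} on the small modes with zero weights, outputs $(p,c)$ and $W=4$. Thus $|Y_B|\le m^{O(r)}$, and $Y_B$ is found in time $m^{O(r)}L^{O(1)}$.

\begin{lemma}\label{l-base}
Let $x^*$ be feasible with $c(x^*)\le B$. There are $y\in Y_B$ and a feasible schedule $x'$ at distance less than $h$ from $y$ such that $c(x')\le c(x^*)+B/h$ and every mode of $x'$ costs at most $B$.
\end{lemma}

\begin{proof}
Let $I$ be the set of units at which $x^*$ uses a small mode. Fewer than $h$ units lie outside $I$. Put $w=p(x^*)$ and
\[
\psi(\tau)=\tau\,c_I(x^*)+\sum_{i\in I}\ \max_{e\in M_i\text{ small}}\big(w^\top p(e)-\tau c(e)\big).
\]
This function is convex and piecewise linear with finitely many pieces, and it is bounded below by $w^\top p_I(x^*)$. So it has a minimizer $\tau$ on $[0,\infty)$.

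For each $i\in[n]$, consider the small modes of $M_i$ that maximize $w^\top p(e)-\tau c(e)$. Let $v^+_i$ be one of largest cost and $v^-_i$ one of smallest cost, with remaining ties resolved by the lexicographically largest output. Each of $v^+,v^-$ is the only small schedule that lexicographically maximizes a certain sequence of linear functions of $(p,c)$. Its image is therefore a vertex of $Z_B$, and no other small schedule has that image. Hence $v^+,v^-\in V_B$.

The right derivative of $\psi$ at $\tau$ is $c_I(x^*)-c_I(v^-)$, and it is non-negative. If $\tau=0$, let $y=v^-$. If $\tau>0$, the left derivative $c_I(x^*)-c_I(v^+)$ is non-positive. In that case change $v^-$ into $v^+$ one unit at a time, in the order $1,\dots,n$, and let $y$ be the first schedule with $c_I(y)\ge c_I(x^*)$. A single change adds at most $B/h$ to the cost. In both cases $y\in Y_B$ and
\[
c_I(y)\le c_I(x^*)+B/h,\qquad
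w^\top\big(p_I(y)-p_I(x^*)\big)\ge\tau\big(c_I(y)-c_I(x^*)\big)\ge0 .
\]
Let $x'$ agree with $y$ on $I$ and with $x^*$ elsewhere. It has the required costs and distance. It is feasible because
\[
\|p(x')\|^2\ge\|w\|^2+2w^\top\big(p(x')-p(x^*)\big)\ge\|w\|^2\ge C. \qedhere
\]
\end{proof}

Algorithm~\ref{a-main} rounds only the cost \emph{differences} from $y$. Its weights also record the distance from $y$, which keeps the total rounding error small.

\begin{algorithm}[htb]
\caption{\textsc{Approximation Scheme for} $\mCKP_r$}\label{a-main}
\begin{algorithmic}[1]
\Require A normalized instance and $h=\lceil4/\epsilon\rceil$
\Ensure An $\epsilon$-optimal schedule, if the instance is feasible
\For{$B=1,2,4,\dots$, up to the first power of two that is at least $\sum_{e\in E}c(e)$}
\For{$y\in Y_B$}
\State $b(e)\gets\lceil h^2(c(e)-c(y_i))/B\rceil$ for $i\in[n]$ and $e\in M_i$
\State $a(y_i)\gets0$, and $a(e)\gets2h^3+b(e)$ for $e\in M_i\setminus\{y_i\}$, for each $i\in[n]$
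\State Run \textsc{Hull}$(a,p,3h^4)$ on the modes of cost at most $B$
\EndFor
\EndFor
\State \Return the cheapest feasible schedule found, or ``infeasible'' if there is none
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{t-main}]
For modes of cost at most $B$ we have $-h\le b(e)\le h^2$, so their weights are non-negative integers. There are $L^{O(1)}$ budgets, and the running time follows from Lemma~\ref{l-hull}.

Suppose the instance is feasible. Let $B$ be the least power of two with $B\ge\max\{1,\opt\}$, and take $y,x'$ from Lemma~\ref{l-base} for an optimal $x^*$. A schedule at distance $j$ from $y$ whose modes cost at most $B$ has its weight in
\[
J_j=\big[\,j(2h^3-h),\ j(2h^3+h^2)\,\big].
\]
For $j<h$ we have $jh^2+(j+1)h\le h^3<2h^3$, so $J_j$ lies strictly to the left of all later intervals. Moreover $a(x')\le3h^4$. By Lemma~\ref{l-hull}, the algorithm finds a feasible $x$ with $a(x)=a(x')$. The two schedules then have the same distance $j<h$ from $y$, and hence $b(x)=b(x')$. It follows that
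\[
c(x)-c(y)\le\frac{B}{h^2}\,b(x)=\frac{B}{h^2}\,b(x')\le c(x')-c(y)+\frac{jB}{h^2}.
\]
Thus $c(x)\le\opt+2B/h$. If $\opt\ge1$, then $B\le2\,\opt$ and $c(x)\le(1+\epsilon)\opt$. If $\opt=0$, then $B=1$ and the integer $c(x)$ is zero.
\end{proof}

\paragraph*{Remark}
Only the convexity of $\|\cdot\|^2$ was used. Theorem~\ref{t-main} therefore holds for any constraint $\varphi(p(x))\ge C$ with $\varphi:\RR^r\to\RR$ convex, provided that the constraint can be tested in polynomial time. In Lemma~\ref{l-base}, take $w$ to be a subgradient of $\varphi$ at $p(x^*)$.

\section{Counting the Vertices}\label{s-count}

This section proves Theorem~\ref{t-vert}. Costs play no role here.

\emph{A high-level description.} Every vertex comes from a schedule that is best, among those of its weight, in some direction $w$. Suppose the number of modes and the weights are at most $N$. We divide the directions into $N^{O(r)}$ classes, according to the outcome of comparisons that involve $O(\log N/\log m)$ modes. Within a class, every best schedule is close to one of $N^{O(1)}$ centers (Lemma~\ref{l-net}). The modes in which it differs from its center lie in one of $N^{O(1)}$ sets of size at most $\sqrt m/2$ (Lemma~\ref{l-cont}). After $O(\log\log N)$ repetitions only $(\log N)^{O(1)}$ modes remain, and a halving argument finishes the count.

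We begin by removing ties. Fix an ordering of $E$. For $w\in\RR^r$ and $g\in\ZZ^E$, write $g\succ_w0$ if $g\neq0$ and the first non-zero entry of $(w^\top p(g),g_1,\dots,g_m)$ is positive. Write $g\succ_w g'$ if $g-g'\succ_w0$. This is a total order on $\ZZ^E$ that is compatible with addition. A schedule $x$ is \emph{$w$-extreme} if $x\succ_w x'$ for every other schedule $x'$ of the same weight. It is \emph{extreme} if it is $w$-extreme for some $w$. A \emph{subinstance} is obtained by deleting some units, and some modes of the remaining units, while keeping the ordering.

\begin{observation}\label{o-basic}
\begin{enumerate}
\item[(i)] Every vertex of $\Pi_t$ equals $p(x)$ for an extreme schedule $x$ of weight $t$.
\item[(ii)] If $x$ is $w$-extreme and a subinstance retains $x_i$ for each of its units $i$, then the restriction of $x$ is $w$-extreme in that subinstance.
\item[(iii)] For a finite set $G\subseteq\ZZ^E$, the space $\RR^r$ can be partitioned into at most $(2|G|+1)^r$ classes so that $\{g\in G:g\succ_w0\}$ is the same for all $w$ in a class.
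\end{enumerate}
\end{observation}

For (i), choose $w$ exposing the vertex. For (ii), an improvement of the restriction would improve $x$. For (iii), classify $w$ by the signs of the numbers $w^\top p(g)$, and recall that $H$ hyperplanes cut $\RR^r$ into at most $\sum_{j\le r}2^j\binom Hj\le(2H+1)^r$ faces.

Fix an integer $N\ge N_0:=2^{1024}$; we make no effort to optimize constants. For $m\le N$, let $U(m)$ be the largest number of extreme schedules of an instance with at most $m$ modes, weights in $\{0,\dots,N\}$ and outputs in $\RR^r$. The first bound adapts the halving argument of \citet{Gusfield80}.

\begin{lemma}\label{l-halve}
If $2\le m\le N$, then $U(m)\le N^{O(r\log m)}$.
\end{lemma}

\begin{proof}
For $j=0,\dots,\lceil\log n\rceil$, split the units into consecutive blocks of $2^j$ units, the last possibly shorter. At each level we build a partition of $\RR^r$ such that, within a class, the $w$-extreme schedules of every block do not depend on $w$. A block has at most $N^2+1$ such schedules, one for each attainable weight.

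At level $0$, the candidates for a block are its modes. At a later level, fix a class of the previous level. The candidates are then the concatenations of $w$-extreme schedules of the block's at most two halves. By Observation~\ref{o-basic}(ii), the $w$-extreme schedule of a given weight is the $\succ_w$-largest candidate of that weight. Refine the class by Observation~\ref{o-basic}(iii), applied to the $N^{O(1)}$ differences between candidates of a common block. Each level multiplies the number of classes by $N^{O(r)}$, and each final class contributes at most $N^2+1$ schedules.
\end{proof}

The second bound is the main step.

\begin{lemma}\label{l-root}
If $(\log N)^{30}\le m\le N$, then $U(m)\le N^{O(r)}\,U(\lfloor\sqrt m\rfloor)$.
\end{lemma}

For its proof, fix an instance as in the definition of $U(m)$. Put $u=\lceil m^{1/30}\rceil$ and $k=u^8$, and let $s$ be the least integer with $u^s\ge N^4$. Then
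\begin{equation}\label{e-par}
2^{10}\le\log N\le u\le N,\qquad s\le u,\qquad m^s\le N^{150},\qquad 2u^{10}\le\sqrt m .
\end{equation}
Indeed, $s\le1+4\log N/\log u\le u$ and $m^s\le u^{30s}\le(uN^4)^{30}$. Also $2u^{10}\le2^{11}m^{1/3}$ and $m\ge2^{300}$.

Let $G$ consist of the non-zero vectors of $\ZZ^E$ with at most $4s$ non-zero entries, all of absolute value at most $u$. Then $|G|\le(m(2u+1))^{4s}\le m^{8s}=N^{O(1)}$, so Observation~\ref{o-basic}(iii) gives $N^{O(r)}$ classes. Fix one of them, and let $\cF$ be the set of schedules that are $w$-extreme for some $w$ in it. For $g\in G$, the relation $g\succ_w0$ does not depend on the choice of $w$ in the class, and we write it as $g\succ0$.

\subsection*{Improvements with multiplicities}

Let $x$ be $w$-extreme. A \emph{move} for $(x,w)$ on a set $I$ of units is a vector
\[
g=\sum_{i\in I}z_i(f_i-x_i),\qquad f_i\in M_i,\quad z_i\in\{0,\dots,u\},
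\]
with $a(g)=0$ and $g\succ_w0$. No move has all $z_i\le1$, since $x+g$ would be a better schedule. Moves with larger coefficients can exist, but we show that few of them are disjoint. The rank argument in the proof is the known bound on the Sperner capacity of a directed cycle; see \citet{CalderbankFGLS93} and \citet{Blokhuis93} for the triangle, and \citet{Alon98} for general digraphs.

\begin{lemma}\label{l-moves}
There do not exist $u^4$ moves for $(x,w)$ on pairwise disjoint sets of units.
\end{lemma}

\begin{proof}
Suppose $g^1,\dots,g^q$ are moves on disjoint sets $I_1,\dots,I_q$, with $q=u^4$. Cut each move into layers:
\[
g^j=\sum_{l=0}^{u-1}g^{j,l},\qquad g^{j,l}=\sum_{i\in I_j:\ z_i>l}(f_i-x_i).
\]
For $0\le l<u$ let $\pi_j(l)=\sum_{l'<l}a(g^{j,l'})$, and from now on read $l$ modulo $u$. Since $a(g^j)=0$, we have $\pi_j(l+1)-\pi_j(l)=a(g^{j,l})$ for every $l\in\ZZ_u$. Define
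\[
\Phi:\ZZ_u^q\to\ZZ^u,\qquad \Phi(v)_l=\sum_{j=1}^q\pi_j(v_j+l).
\]
Each coordinate has absolute value at most $unN\le N^3$, so $\Phi$ takes at most $N^{4u}$ values. By \eqref{e-par},
\[
\Big(\frac u{u-1}\Big)^q>\exp(q/u)=\exp(u^3)\ge N^{4u}.
\]
Hence $\Phi$ is constant on a set $A\subseteq\ZZ_u^q$ with $|A|>(u-1)^q$.

Let $\Lambda$ be the matrix indexed by $\ZZ_u$ with $\Lambda_{l,l}=1$, $\Lambda_{l,l+1}=-1$ and zeros elsewhere. It has rank $u-1$, so its Kronecker power $\Lambda^{\otimes q}$ has rank $(u-1)^q$. The $A\times A$ submatrix of $\Lambda^{\otimes q}$ has unit diagonal and is singular, so it has a non-zero entry off the diagonal. Thus there are distinct $v,v'\in A$ with $v'_j\in\{v_j,v_j+1\}$ for all $j$.

Let $J=\{j:v'_j\ne v_j\}$, which is non-empty, and put $d^l=\sum_{j\in J}g^{j,v_j+l}$ for $l\in\ZZ_u$. Then
\[
a(d^l)=\Phi(v')_l-\Phi(v)_l=0 .
\]
The vector $d^l$ uses at most one layer of each move, and the sets $I_j$ are disjoint. So $x+d^l$ is a schedule of the same weight as $x$, which gives $d^l\preceq_w0$ for every $l$. This contradicts $\sum_l d^l=\sum_{j\in J}g^j\succ_w0$.
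\end{proof}

\subsection*{Few centers}

A \emph{box} of size $j$ consists of a set $I$ of $j$ units and, for each $i\in I$, an unordered pair of distinct modes of $M_i$. A \emph{corner} selects one mode from each pair. A family of schedules \emph{shatters} the box if every corner is the restriction of a member. We use the following form of the Sauer--Shelah lemma for several values; compare \citet{Natarajan89}, and \citet{Pajor85} for the counting formulation.

\begin{observation}\label{o-shatter}
A family of schedules shatters at least as many boxes as it has members.
\end{observation}

To see this, use induction on the number of units. With no units, a non-empty family has one member and shatters the empty box. Otherwise split the family according to the mode of the last unit, and apply the hypothesis to each part on the other units. A box shattered by exactly $j\ge1$ parts yields $1+\binom j2\ge j$ boxes shattered by the family, namely the box itself and its extensions by a pair of the corresponding modes.

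The next proof combines Lemma~\ref{l-moves} with the sampling argument of \citet{Dudley78} for packing numbers.

\begin{lemma}\label{l-net}
There is a set $\cN\subseteq\cF$ with $|\cN|<4m^{2s}$ such that every member of $\cF$ is within distance $k$ of a member of $\cN$.
\end{lemma}

\begin{proof}
We first mark one corner of each box $(\{e_i,f_i\})_{i\in I}$ of size $s$. There are $u^s\ge N^4$ vectors $\sum_{i\in I}z_i(f_i-e_i)$ with $z\in\{0,\dots,u-1\}^I$, and their weights have absolute value at most $suN\le N^3$. So two of them have equal weight. Their difference $g$ lies in $G$ and has $a(g)=0$. After negating $g$ if necessary, $g\succ0$. After exchanging the names of $e_i$ and $f_i$ where necessary, $g=\sum_{i\in I}z_i(f_i-e_i)$ with $0\le z_i<u$. Mark the corner $(e_i)_{i\in I}$.

Let $x\in\cF$ be $w$-extreme, with $w$ in the class. If $x$ agrees with the marked corner of a box, then that box's vector $g$ is a move for $(x,w)$. Take a maximal collection of such boxes on disjoint sets of units, and let $Q(x)$ be the union of these sets. Lemma~\ref{l-moves} gives $|Q(x)|\le su^4\le u^5$. By maximality, $x$ agrees with no marked corner whose units avoid $Q(x)$.

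Let $\cN$ be a maximal subset of $\cF$ with pairwise distances greater than $k$. It remains to bound its size. Suppose it has a subset $\cN'$ of size $4m^{2s}$. Form a set $R$ by taking each unit independently with probability $1/(2u^5)$. Call $x\in\cN'$ \emph{good} if $R\cap Q(x)=\emptyset$ and no other member of $\cN'$ agrees with $x$ on $R$. The first condition fails with probability at most $1/2$. Since $s\le u$ and $\ln m\le u$, the second fails with probability at most
\[
4m^{2s}\exp\big(-k/(2u^5)\big)\le4\exp(2u^2-u^3/2)<1/4 .
\]
So for some $R$ there are more than $m^{2s}$ good schedules. Their restrictions to $R$ are distinct. These restrictions miss the marked corner of every box of size $s$ on units of $R$, so they shatter only boxes of size less than $s$. There are at most $m^{2s}$ such boxes, contradicting Observation~\ref{o-shatter}.
\end{proof}

\subsection*{Few relevant modes around a center}

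Fix $y\in\cN$, and let $\cF_y$ consist of the members of $\cF$ within distance $k$ of $y$. For $x\in\cF_y$ put $S(x)=\{x_i:x_i\ne y_i\}$, a set of at most $k$ modes. The next proof uses a weak form of the skew two-families theorem \citep{Frankl82}, which we prove along the way. It then selects a short fingerprint of $S(x)$, in the spirit of the container method \citep{KleitmanW82}.

\begin{lemma}\label{l-cont}
There is a collection of at most $2m^s$ subsets of $E$, each of size at most $u^{10}$, such that every $S(x)$ with $x\in\cF_y$ is contained in one of them.
\end{lemma}

\begin{proof}
Let $\cH$ be the family of all $s$-element subsets of the sets $S(x)$, $x\in\cF_y$. We claim that
\begin{equation}\label{e-shadow}
|\cH|\le u^{9s}.
\end{equation}
For $T\in\cH$ let $\delta(T)=\sum_i\sum_{e\in T\cap M_i}(e-y_i)$. The weight $a(\delta(T))$ takes at most $2sN+1\le u^s$ values. Since $k=u^8$, it suffices to show that at most $k^s$ members of $\cH$ share one value.

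For distinct $T,T'\in\cH$ we have $\delta(T)-\delta(T')\in G$. So the members with a given value can be listed as $T_1,\dots,T_\ell$ with $\delta(T_i)-\delta(T_j)\succ0$ whenever $i<j$. Choose $x^j\in\cF_y$ with $T_j\subseteq S(x^j)$. Let $A_j\subseteq[n]$ be the set of units of $T_j$, and $D_j\subseteq[n]$ the set of units of $S(x^j)\setminus T_j$. Then $|A_j|=s$, $|D_j|<k$ and $A_j\cap D_j=\emptyset$.

For $i<j$ we have $A_i\cap D_j\ne\emptyset$. Indeed, the schedule $x^j-\delta(T_j)$ agrees with $y$ outside $D_j$. If $A_i$ avoided $D_j$, then $x^j-\delta(T_j)+\delta(T_i)$ would be a schedule of the same weight as $x^j$, and it would be $\succ_w$-larger for every $w$ in the class. This is impossible because $x^j\in\cF$.

Now consider the real polynomials
\[
P_j(\xi_1,\dots,\xi_s)=\prod_{l=1}^s\ \prod_{b\in D_j}(\xi_l-b).
\]
At a point whose coordinates list $A_i$, the polynomial $P_j$ vanishes if $i<j$ and is non-zero if $i=j$. Hence $P_1,\dots,P_\ell$ are linearly independent. They have degree less than $k$ in each variable, so $\ell\le k^s$. This proves \eqref{e-shadow}.

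For $T\subseteq E$, let $\deg T$ be the number of members of $\cH$ containing $T$. If $|T|<s$ and $\deg T>0$, define
\[
K(T)=\{e\in E:\ \deg(T\cup\{e\})\ge u^{-9}\deg T\}.
\]
This set contains $T$. Since $\sum_{e\in E}\deg(T\cup\{e\})=s\deg T$, it has at most $su^9\le u^{10}$ elements. Our collection consists of these sets $K(T)$ and of all subsets of $E$ with fewer than $s$ elements. It has at most $2m^s$ members.

It remains to treat $x\in\cF_y$ with $|S(x)|\ge s$. Every subset of $S(x)$ of size at most $s$ has positive degree. Start with $T=\emptyset$. As long as $|T|<s$ and $S(x)\not\subseteq K(T)$, add to $T$ an element of $S(x)\setminus K(T)$. Each addition divides the degree by more than $u^9$. After $s$ additions, \eqref{e-shadow} would give $\deg T<1$, which is impossible. So the process stops earlier, with $S(x)\subseteq K(T)$.
\end{proof}

\subsection*{Completing the count}

\begin{proof}[Proof of Lemma~\ref{l-root}]
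Assign to each extreme schedule $x$ a class, a center $y$ from Lemma~\ref{l-net}, and a set $K\supseteq S(x)$ from Lemma~\ref{l-cont}. By \eqref{e-par}, the number of triples is at most $N^{O(r)}\cdot4m^{2s}\cdot2m^s=N^{O(r)}$.

For a given triple, form the subinstance on the units that have a mode in $K$, where unit $i$ keeps the modes $(M_i\cap K)\cup\{y_i\}$. It has at most $2u^{10}\le\sqrt m$ modes. A schedule assigned to the triple agrees with $y$ on all other units, and its restriction to the subinstance is extreme by Observation~\ref{o-basic}(ii). So the triple receives at most $U(\lfloor\sqrt m\rfloor)$ schedules.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-vert}]
Let $N=\max\{W^4,N_0\}$. Starting from $N$ modes, at most $\lceil\log\log N\rceil$ applications of Lemma~\ref{l-root} bring the number of modes below $(\log N)^{30}$. Lemma~\ref{l-halve} then gives
\begin{equation}\label{e-U}
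U(N)\le N^{O(r\log\log N)}=W^{O(r\log\log W)}.
\end{equation}

Now consider the given instance, whose number $m$ of modes is arbitrary. By Observation~\ref{o-basic}(i), it suffices to count the extreme schedules of weight at most $W$. We may assume that one exists. Apply Observation~\ref{o-basic}(iii) to the vectors $(e-f)-(e'-f')$ with $e,f,e',f'\in E$, and fix one of the resulting $m^{O(r)}$ classes. The comparisons below do not depend on the choice of $w$ in this class.

For $0\le j\le W$, let $e_{ij}$ be the $\succ_w$-largest mode of weight $j$ in $M_i$, if there is one. A $w$-extreme schedule $x$ of weight at most $W$ uses only these modes. Declare \emph{active} every unit without a mode of weight zero; there are at most $W$ of them. For each $j\in[W]$, rank the units that have both $e_{i0}$ and $e_{ij}$ by the vector $e_{ij}-e_{i0}$. Declare the $W$ largest active as well, or all of them if there are fewer.

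We claim that $x_i=e_{i0}$ for every inactive unit $i$. Suppose instead that $x_i=e_{ij}$ with $j\ge1$. At least $W$ units rank above $i$ for this $j$, while at most $W-1$ units other than $i$ have positive weight in $x$. So some higher-ranked unit $i'$ has $x_{i'}=e_{i'0}$. Then
\[
x+(e_{i'j}-e_{i'0})-(e_{ij}-e_{i0})
\]
is a $\succ_w$-larger schedule of the same weight, a contradiction.

Thus $x$ is determined by its restriction to the subinstance formed by the active units and their modes $e_{ij}$. This subinstance depends only on the class and has at most $(W+W^2)(W+1)\le W^4$ modes. By Observation~\ref{o-basic}(ii), the class contributes at most $U(N)$ schedules, and \eqref{e-U} completes the proof.
\end{proof}

\section{Conclusion}

For non-negative costs and any fixed number of squares, we have given an approximation scheme for $\mCKP$ whose dependence on the accuracy is $(1/\epsilon)^{O(\log\log(1/\epsilon))}$. It allows signed outputs and arbitrarily many modes per unit. The algorithm is simple, although the constants in our analysis are large.

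The scheme is not an FPTAS. \citet{NguyenEKK23} state, without a detailed proof, that an FPTAS would imply $\mathrm P=\mathrm{NP}$, and we do not rely on that statement. By Corollary~\ref{c-exact}, instances with fixed $r$ and polynomially bounded integer costs are solvable in time $L^{O(\log\log L)}$. They are therefore not NP-hard unless all of NP has algorithms of that speed. We have not proved that the doubly logarithmic exponent is necessary in either theorem, and determining its true order is a natural next step.

\begin{thebibliography}{99}

\bibitem[Alon(1998)]{Alon98}
Alon, N. 1998. On the capacity of digraphs. \emph{European J. Combin.}, 19: 1--5.

\bibitem[Blokhuis(1993)]{Blokhuis93}
Blokhuis, A. 1993. On the Sperner capacity of the cyclic triangle. \emph{J. Algebraic Combin.}, 2: 123--124.

\bibitem[Calderbank et~al.(1993)]{CalderbankFGLS93}
Calderbank, A.~R.; Frankl, P.; Graham, R.~L.; Li, W.-C.~W.; and Shepp, L.~A. 1993. The Sperner capacity of linear and nonlinear codes for the cyclic triangle. \emph{J. Algebraic Combin.}, 2: 31--48.

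\bibitem[Carstensen(1983)]{Carstensen83}
Carstensen, P.~J. 1983. \emph{The Complexity of Some Problems in Parametric Linear and Combinatorial Programming}. Ph.D. thesis, University of Michigan.

\bibitem[Chau et~al.(2016)]{ChauEK16}
Chau, C.; Elbassioni, K.; and Khonji, M. 2016. Truthful mechanisms for combinatorial allocation of electric power in alternating current electric systems for smart grid. \emph{ACM Trans. Economics and Comput.}, 5(1): 7:1--7:29.

\bibitem[Das et~al.(2026)]{DasEtAl26}
Das, A.; Froese, V.; Grillo, M.; Gupta, D.; Hertrich, C.; Logarajah, T.~J.; Loho, G.; More, M.; and Stargalla, M. 2026. Parameterized complexity of $L_p$-Lipschitz constants for input convex neural networks and $L_p$-norm maximization over zonotopes. arXiv:2608.24865.

\bibitem[Dewasurendra and Jayawardhana(2026)]{DewasurendraJ26}
Dewasurendra, P.; and Jayawardhana, S. 2026. Convex networks remain hard to certify: dimension-accuracy barriers for Lipschitz constants. arXiv:2608.16150.

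\bibitem[Dudley(1978)]{Dudley78}
Dudley, R.~M. 1978. Central limit theorems for empirical measures. \emph{Ann. Probab.}, 6: 899--929.

\bibitem[Elbassioni et~al.(2019)]{ElbassioniKN19}
Elbassioni, K.; Karapetyan, A.; and Nguyen, T.~T. 2019. Approximation schemes for $r$-weighted minimization knapsack problems. \emph{Ann. Oper. Res.}, 279: 367--386.

\bibitem[Elbassioni and Nguyen(2017)]{ElbassioniN17}
Elbassioni, K.; and Nguyen, T.~T. 2017. Approximation algorithms for binary packing problems with quadratic constraints of low cp-rank decompositions. \emph{Discret. Appl. Math.}, 230: 56--70.

\bibitem[Frankl(1982)]{Frankl82}
Frankl, P. 1982. An extremal problem for two families of sets. \emph{European J. Combin.}, 3: 125--127.

\bibitem[Gusfield(1980)]{Gusfield80}
Gusfield, D. 1980. \emph{Sensitivity Analysis for Combinatorial Optimization}. Ph.D. thesis, University of California, Berkeley.

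\bibitem[Ibarra and Kim(1975)]{IbarraK75}
Ibarra, O.~H.; and Kim, C.~E. 1975. Fast approximation algorithms for the knapsack and sum of subset problems. \emph{J. ACM}, 22: 463--468.

\bibitem[Kleitman and Winston(1982)]{KleitmanW82}
Kleitman, D.~J.; and Winston, K.~J. 1982. On the number of graphs without 4-cycles. \emph{Discrete Math.}, 41: 167--172.

\bibitem[Michini and Wang(2026)]{MichiniW26}
Michini, C.; and Wang, Y. 2026. Polyhedral structures for parametric linear programs. arXiv:2612.23316.

\bibitem[Natarajan(1989)]{Natarajan89}
Natarajan, B.~K. 1989. On learning sets and functions. \emph{Machine Learning}, 4: 67--97.

\bibitem[Nguyen et~al.(2023)]{NguyenEKK23}
Nguyen, T.~T.; Elbassioni, K.; Karapetyan, A.; and Khonji, M. 2023. Improved approximation guarantees for power scheduling problems with sum-of-squares constraints. arXiv:2312.15432.

\bibitem[Onn and Rothblum(2004)]{OnnR04}
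Onn, S.; and Rothblum, U.~G. 2004. Convex combinatorial optimization. \emph{Discrete Comput. Geom.}, 32: 549--566.

\bibitem[Pajor(1985)]{Pajor85}
Pajor, A. 1985. \emph{Sous-espaces $\ell_1^n$ des espaces de Banach}. Hermann.

\bibitem[Woeginger(2000)]{Woeginger00}
Woeginger, G.~J. 2000. When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? \emph{INFORMS J. Comput.}, 12(1): 57--74.

\bibitem[Yu and Chau(2013)]{YuC13}
Yu, L.; and Chau, C. 2013. Complex-demand knapsack problems and incentives in AC power systems. In \emph{Proc. AAMAS}, 973--980.

\end{thebibliography}

\end{document}
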